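# Rank of Handelman hierarchy for Max-Cut on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Hong showed that Handelman hierarchy for Max-Cut needs all $n$ levels on a complete graph of odd order $n$. We ask how many levels a typical graph needs. For the random graph $G(n,p)$ with fixed $0<p<1$, we prove that with high probability the rank lies between $\gamma n$ and $(1-\delta)n$, where $\gamma>0$ depends on $p$ and $\delta>0$ is a small absolute constant. The upper bound holds for every $p=p(n)$ with $(1-p)n\ge 1$, although the treewidth is $n-o(n)$ as soon as $pn\to\infty$. This range is sharp in order: if $(1-p)n\to0$, the rank is $n-o(n)$ with high probability.

*Keywords:* Handelman hierarchy; Sherali–Adams hierarchy; Rank; Max-Cut; Random graph

## 1. Introduction

Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with adjacency matrix $A_G$. The size of its maximum cut is

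$$\mathrm{OPT}=\max_{x\in[0,1]^n}x^TA_G(\mathbf 1-x). \tag{1}$$

Level $t$ of Handelman hierarchy is a linear program. It finds the least $\rho$ for which $\rho-x^TA_G(\mathbf 1-x)$ is a nonnegative combination of products of at most $t$ factors $x_i$ or $1-x_i$. The *rank* of $G$ is the first level at which this bound equals OPT.

The rank never exceeds $n$ [4], and Park and Hong [10] proved that it equals $n$ for odd cliques. A clique is a very degenerate instance, since all of its balanced cuts are optimal. It is therefore natural to ask whether nearly full rank is the rule or the exception.

We show that it is the exception. For almost all graphs the hierarchy becomes exact a linear number of levels before the end, though it still needs a linear number of levels. The random graph $G(n,p)$ has rank $n-o(n)$ only when it is within $o(n)$ edges of being complete.

Section 2 fixes notation, states the theorem and discusses earlier work. Section 3 gives a deterministic condition for exactness, and Section 4 verifies it for random graphs. Section 5 proves the lower bounds.

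## 2. Handelman hierarchy

We use the variables $s=\mathbf 1-2x$. Let $H_t$ be the convex cone generated by the products of at most $t$ factors $1\pm s_i$, with repetitions allowed. For a symmetric matrix $A$ with zero diagonal, define the multilinear polynomial

$$f(s)=s^TAs-\min_{z\in\{\pm1\}^n}z^TAz, \tag{2}$$

and let $\operatorname{rank}(A)$ be the least $t\ge2$ with $f\in H_t$. If $A=A_G$, then $f=4(\mathrm{OPT}-x^TA_G(\mathbf 1-x))$. As $H_t$ is closed, $\operatorname{rank}(A_G)$ is the rank of $G$, which we denote by $\operatorname{rank}(G)$.

A multilinear polynomial is determined by its values at the vertices of a box, and it attains its minimum over the box at a vertex. Interpolation at the vertices gives the following fact.

**Lemma 2.1** (see [8, Corollary 1]). *A multilinear polynomial in $t$ variables that is nonnegative on $\{\pm1\}^t$ belongs to $H_t$.*

For a vector $z$ and a set $U$, let $z_U$ be the vector that agrees with $z$ on $U$ and is zero elsewhere. The all-ones matrix is $J$. In $G(n,p)$, each pair of nodes is an edge independently with probability $p=p(n)$. We write w.h.p. for "with probability tending to 1 as $n\to\infty$". The letters $C$ and $C'$ denote absolute constants.

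**Theorem 2.2.** *Let $G=G(n,p)$.*

(i) *For every $c>0$ there is $\delta>0$ such that, if $(1-p)n\ge c$, then w.h.p. $\operatorname{rank}(G)\le(1-\delta)n$.*

(ii) *For every fixed $p\in(0,1)$ there is $\gamma>0$ such that w.h.p. $\operatorname{rank}(G)\ge\gamma n$.*

(iii) *If $(1-p)n\to0$, then w.h.p. $\operatorname{rank}(G)=n-o(n)$. If also $(1-p)n^2\to\infty$, then w.h.p.*
$$n-\operatorname{rank}(G)=(1+o(1))M,$$
*where $M$ is the number of nonadjacent pairs of nodes.*

Much of the earlier work on rank concerns the worst case. Laurent [7] studied the Sherali–Adams rank of the cut polytope, and Laurent and Sun [8] extended the result of [10] to weighted complete graphs.

For an individual graph, Wainwright and Jordan [14] bound the rank by the treewidth plus one. On $G(n,p)$ this saves only $o(n)$ levels when $pn\to\infty$, and only $O(\log n)$ levels for fixed $p$, because any two large disjoint sets are joined by an edge. Rowland et al. [12] showed that treewidth does not precisely characterize exactness.

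The approximation quality of the hierarchy, on random and on general graphs, is studied in [3,6,9]. The upper bounds in these papers do not give exactness. We know of no earlier proof that level $(1-\delta)n$ is exact for almost all graphs. Part (i) is our main contribution, while part (ii) uses a known construction.

## 3. A sufficient condition for exactness

For $z\in\{\pm1\}^n$ and $S\subseteq V$, consider the *face*

$$F(z,S)=\{z-2z_U : U\subseteq S\}.$$

It consists of the points obtained from $z$ by flipping nodes of $S$. We call the pair $(z,S)$ *safe* if

$$f(z-4z_U)\ge0\quad\text{for all }U\subseteq S. \tag{3}$$

In words, $f$ stays nonnegative when the face is dilated by a factor of two about its vertex $z$. This is a local stability condition, similar in spirit to that of Bilu and Linial [2].

The next lemma uses the operator $B_t$ of [10, Section 4], which averages over $t$-element sets of variables. There it is based at $x=0$ and yields an error bound. Based at $z$ and applied to the dilated polynomial, it yields an exact certificate.

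**Lemma 3.1.** *Suppose $\{\pm1\}^n$ is partitioned into faces $F(z,S)$, where each $(z,S)$ is safe and $|S|\ge k\ge2$. Then $\operatorname{rank}(A)\le n-k/2+1$.*

**Proof.** Fix one of the faces, and put $r=|S|$ and $t=\lfloor r/2\rfloor+1$. Set $s_i=z_i$ for $i\notin S$, and write $f$ as a polynomial $g(y)$ in the variables $y_i=(1-z_is_i)/2$, $i\in S$. By (3), $g$ is nonnegative on $\{0,2\}^S$, and hence on $[0,2]^S$. Let

$$\alpha=\frac{r-1}{t-1}\le2,\qquad \lambda=\frac{r(t-1)}{t(r-1)}\le1 .$$

Then

$$g(y)=(1-\lambda)g(0)+\lambda\binom rt^{-1}\sum_{T\subseteq S,\ |T|=t}g(\alpha y_T). \tag{4}$$

Indeed, the right-hand side preserves the constant term of $g$. It multiplies each linear term by $\lambda\alpha t/r=1$, and each quadratic term by $\lambda\alpha^2t(t-1)/(r(r-1))=1$.

By Lemma 2.1, each $g(\alpha y_T)$ belongs to $H_t$, so $g\in H_t$. Consequently

$$g\cdot\prod_{i\notin S}\frac{1+z_is_i}{2}\in H_{n-r+t},$$

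and $n-r+t\le n-k/2+1$. The sum of these products over all faces is multilinear and agrees with $f$ on $\{\pm1\}^n$. Hence it equals $f$. □

In the rest of this section we write

$$A=a(J-I)+W,\qquad 0\le a\le1.$$

For a random graph, the first term will be the expectation of $A$, which is a multiple of the clique. Define the *field* of node $i$ at $z$ by

$$h_i(z)=-z_i(Wz)_i .$$

Let $1\le m\le n/32$ be an integer, and let $\omega\ge1$ and $\Lambda>0$. We call $z\in\{\pm1\}^n$ *near-optimal* if $f(z)\le\Lambda$. Consider three conditions.

**(C1)** For every sequence $i_1,\dots,i_r$ of $r\le2m$ distinct nodes and all $u,v\in[-1,1]^r$,
$$\Big|\sum_{j<l}u_jv_lW_{i_ji_l}\Big|\le\omega r .$$

**(C2)** For every $z\in\{\pm1\}^n$ and every closed interval of length $96\omega$, at most $n/8$ nodes $i$ have $h_i(z)$ in that interval.

**(C3)** There are fewer than $e^{m/32}$ near-optimal points.

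**Proposition 3.2.** *Suppose (C1)–(C3) hold, and let $k=\lfloor\min\{m/16,\ \Lambda/(24\omega)\}\rfloor$. Then $\operatorname{rank}(A)\le n-k/2+1$.*

**Proof.** Since the rank is at most $n$, we may assume $k\ge2$. We construct a partition as in Lemma 3.1. Put $b=32\omega$, and note that (C1) gives

$$|z_U^TWz_U|\le2\omega|U|\quad\text{whenever }|U|\le2m. \tag{5}$$

*Step 1: choice of the free nodes.* For each $z$, choose a sign $\sigma(z)$ taken by at least $n/2$ coordinates of $z$. Let $\theta(z)$ be the $\lceil n/8\rceil$-th smallest field among the nodes of that sign. Define

$$\begin{aligned}
V_{\rm lo}(z)&=\{i: z_i=\sigma(z),\ h_i(z)\le\theta(z)\},\\
V_{\rm hi}(z)&=\{i: z_i=\sigma(z),\ h_i(z)>\theta(z)+3b\}.
\end{aligned}$$

Then $|V_{\rm lo}(z)|\ge n/8$. By (C2), $|V_{\rm hi}(z)|\ge n/2-n/8-n/8=n/4$.

By Hoeffding's inequality for sampling without replacement [5], a uniformly random $m$-element set meets $V_{\rm hi}(z)$ in fewer than $m/8$ nodes with probability at most $e^{-m/32}$. So by (C3) there is a set $S$ with $|S|=m$ such that

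$$|S\cap V_{\rm hi}(z)|\ge m/8\quad\text{for every near-optimal }z. \tag{6}$$

Fixing the coordinates outside $S$ partitions the cube into faces. We subdivide each of them separately.

*Step 2: a face without a near-optimal point.* Subdivide it arbitrarily into faces $F(z,S')$ with $|S'|=k$. In each, take the base point $z$ to minimize $f$. For $U\subseteq S'$, we have $z_U^T(J-I)z_U\ge-|U|$. Together with (5), this gives

$$\begin{aligned}
f(z-4z_U)&=2f(z-2z_U)-f(z)+8z_U^TAz_U\\
&\ge\Lambda-8(1+2\omega)k\ \ge\ 0 .
\end{aligned}$$

Thus $(z,S')$ is safe.

*Step 3: a face with a near-optimal point $z^0$.* From now on, $\sigma,\theta,V_{\rm lo},V_{\rm hi}$ refer to $z^0$. To *branch* on a node $i\in S'$ means to replace the pair $(z,S')$ by the two pairs

$$(z,\ S'\setminus\{i\})\quad\text{and}\quad(z-2z_{\{i\}},\ S'\setminus\{i\}).$$

Start from $(z^0,S)$ and branch successively on all nodes of $S\setminus V_{\rm hi}$. After that, whenever a current pair $(z,S')$ has a node $i\in S'$ with $h_i(z)<\theta+2b$, branch on that node. The faces of the terminal pairs partition $F(z^0,S)$.

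Fix a terminal pair $(z,S')$. By construction,

$$z_i=\sigma\quad\text{and}\quad h_i(z)\ge\theta+2b\qquad\text{for all } i\in S'. \tag{7}$$

We show that $|S'|\ge k$. Let $i_1,\dots,i_r$ be the nodes branched on along the way to this pair, in order. Let $B$ be the set of those that lie in $V_{\rm hi}$, and put $u_j=(z_{i_j}-z^0_{i_j})/2\in\{0,\pm1\}$.

When a node $i_l\in B$ was selected, its field had dropped from its value at $z^0$ by more than $b$. That is,

$$2\sigma\sum_{j<l}u_jW_{i_ji_l}>b. \tag{8}$$

Sum (8) over $B$, and apply (C1) with $v_l=\sigma$ for $i_l\in B$ and $v_l=0$ otherwise. We get $b|B|\le2\omega m$, so $|B|\le m/16$. By (6), $|S'|\ge m/16\ge k$.

*Step 4: the terminal pair is safe.* We first claim that fewer than $m$ nodes $i\in V_{\rm lo}\setminus S$ have $h_i(z)>\theta+b$. Otherwise, append $m$ such nodes to the sequence $i_1,\dots,i_r$, with $u_j=0$ at the new positions. Each new node satisfies (8). Summing over them and using (C1) gives $bm<2\omega(r+m)\le4\omega m$, a contradiction.

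Hence at least $n/8-2m\ge2m$ nodes $i$ satisfy

$$z_i=\sigma\quad\text{and}\quad h_i(z)\le\theta+b. \tag{9}$$

Given $U\subseteq S'$, choose a set $R$ of $2|U|$ nodes satisfying (9). We compare the dilated point $z-4z_U$ with the cut $z-2z_R$. The two vectors have the same coordinate sum, so their contributions from $aJ$ cancel. Their squared norms are $n+8|U|$ and $n$. Therefore

$$\begin{aligned}
f(z-4z_U)-f(z-2z_R)
&=8\sum_{i\in U}h_i(z)-4\sum_{i\in R}h_i(z)\\
&\qquad+16z_U^TWz_U-4z_R^TWz_R-8a|U|\\
&\ge(8b-32\omega-16\omega-8)|U|\ \ge\ 0,
\end{aligned}$$

by (5), (7) and (9). Since $z-2z_R\in\{\pm1\}^n$, we have $f(z-2z_R)\ge0$. So $(z,S')$ is safe, and Lemma 3.1 completes the proof. □

The comparison in Step 4 removes the clique term, which is the source of rank $n$ in [10]. It also requires no knowledge of the value OPT.

## 4. Application to random graphs

Let $G=G(n,p)$, and put

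$$a=p,\qquad W=A_G-p(J-I),\qquad d=np(1-p).$$

The entries $W_{ij}$, $i<j$, are independent, with mean $0$, variance $d/n$ and absolute value at most $1$. If $d\ge1$, then w.h.p.

$$\Big|\sum_{i<j}W_{ij}z_iz_j\Big|\le2n\sqrt d\quad\text{for all }z\in\{\pm1\}^n, \tag{10}$$

since Bernstein's inequality bounds the failure probability for each $z$ by $2e^{-12n/7}$.

We verify (C1)–(C3) when $d$ exceeds a large constant. For (C1), we handle the order of the nodes by the dyadic halving familiar from the Rademacher–Menshov inequality.

**Lemma 4.1.** *For every $\kappa>0$ there are $\beta\in(0,1/32]$ and $d_0$ such that, if $d\ge d_0$, then w.h.p. (C1) holds with $m=\lfloor\beta n\rfloor$ and $\omega=\kappa\sqrt d$.*

**Proof.** Let $\varphi(\nu)$ be the maximum of $r^{-1}|\sum_{j<l}u_jv_lW_{i_ji_l}|$ over all sequences of $1\le r\le2^\nu$ distinct nodes and all $u,v\in[-1,1]^r$. Let $\nu_0$ be the largest integer with $2^{\nu_0}\le\max\{1,n/d^3\}$.

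First we bound $\varphi(\nu_0)$. Put $q=\min\{p,1-p\}\le2d/n$. Call a pair *rare* if it is an edge when $p\le1/2$, or a non-edge when $p>1/2$. A pair is rare with probability $q$, and every other pair has $|W_{ij}|=q$. The probability that some set of $r\le n/d^3$ nodes contains $2r$ rare pairs is at most

$$\sum_{1\le r\le n/d^3}\Big(\frac{en}{r}\Big)^r\Big(\frac{erq}{4}\Big)^{2r}\le\sum_{1\le r\le n/d^3}\Big(\frac{6rd^2}{n}\Big)^r .$$

This is $o(1)$ for $d\ge12$, because $rd^2/n\le\min\{1/d,(r/n)^{1/3}\}$ in this range. So w.h.p. the sum of $|W_{ij}|$ over the pairs in any such set is at most $2r+qr^2/2\le3r$. Since also $\varphi(0)=0$, we get $\varphi(\nu_0)\le3$.

Next, let $\ell_r=\log(en/r)$. There are at most $\binom nr4^r\le e^{3r\ell_r}$ ways to choose disjoint sets $P,P'$ of total size $r$, together with signs $u$ on $P$ and $v$ on $P'$. For each choice, Bernstein's inequality gives

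$$\Big|\sum_{i\in P,\ j\in P'}u_iv_jW_{ij}\Big|\le3r\Big(\sqrt{dr\ell_r/n}+\ell_r\Big) \tag{11}$$

except with probability $2e^{-4r\ell_r}$. As $\sum_{r=2}^n e^{-r\ell_r}=o(1)$, w.h.p. (11) holds for all choices. By bilinearity it then holds for all coefficients in $[-1,1]$.

Split a sequence of length $2^{\nu-1}<r\le2^\nu$ into its first and second halves, and apply (11) to the terms joining them. If $\nu>\nu_0$, then $r>n/(2d^3)$, so $\ell_r\le C\log d$. Using $\sqrt{x\log(e/x)}\le Cx^{1/3}$ on $(0,1]$, we obtain

$$\varphi(\nu)\le\varphi(\nu-1)+C'\sqrt d\,(2^\nu/n)^{1/3}+C'\log d .$$

Let $\nu_1$ be the least integer with $2^{\nu_1}\ge2\beta n$. Then $2^{\nu_1}\le4\beta n$ and $\nu_1-\nu_0\le\log_2(2d^3)$. Summing the recurrence gives

$$\varphi(\nu_1)\le3+C\beta^{1/3}\sqrt d+C\log^2d .$$

This is at most $\kappa\sqrt d$ when $\beta$ is small and $d_0$ is large. □

**Lemma 4.2.** *There are absolute constants $\kappa>0$ and $d_0$ such that, if $d\ge d_0$, then w.h.p. (C2) holds with $\omega=\kappa\sqrt d$.*

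**Proof.** All fields lie in $[-n,n]$. So it suffices to consider $O(n)$ intervals of length $96\omega+1$ with integer left endpoints.

Fix such an interval, a point $z$, and a set $U$ of $\lceil n/8\rceil$ nodes. Condition on the entries of $W$ inside $U$. The fields $h_i(z)$, $i\in U$, are then independent. Each is a constant plus a sum of independent centered terms bounded by $1$, with total variance at least $d/2$. By the Berry–Esseen theorem, each lies in the interval with probability at most $C(\kappa+d^{-1/2})$.

Choose $\kappa$ and $d_0$ so that this is at most $5^{-8}$. A union bound over the interval, $z$ and $U$ shows that (C2) fails with probability at most $O(n)\,4^n5^{-n}$. □

Condition (C3) is a counterpart of the known vanishing of the zero-temperature entropy in the Sherrington–Kirkpatrick model. We give a direct proof that is uniform in $p$. It compares $G(n,p)$ with a planted model, a standard device for random constraint problems; see, e.g., [1].

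**Lemma 4.3.** *For every $\eta>0$ there are $\varepsilon>0$ and $d_0$ such that, if $d\ge d_0$, then w.h.p. fewer than $e^{\eta n}$ points $z\in\{\pm1\}^n$ satisfy $f(z)\le\varepsilon n\sqrt d$.*

**Proof.** Let $\mathrm{Ent}(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$. Choose $\tau\in(0,1/2)$ with $3\tau+\mathrm{Ent}(\tau)<\eta$, and put

$$\varepsilon=\tau^2,\qquad\Delta=\tau\sqrt d/n\le\min\{p,1-p\}.$$

Say that $y\in\{\pm1\}^n$ is *close* to $z$ if its Hamming distance to $z$ or to $-z$ is less than $\tau n$.

Take independent uniform variables $\xi_{ij}\in[0,1]$, $i<j$, and let $ij$ be an edge of $G$ when $\xi_{ij}<p$. For each $z$, let $G^z$ be the graph in which $ij$ is an edge when $\xi_{ij}<p-\Delta z_iz_j$. Let $D_z$ be the set of pairs on which $G$ and $G^z$ differ. It contains each pair independently with probability $\Delta$, and $(A_{G^z}-A_G)_{ij}=-z_iz_j$ on $D_z$.

Let $\mathcal E$ be the event that (10) holds and that, for every $z$:

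(a) $|D_z|\le n\sqrt d$;

(b) for every $y$ not close to $z$, more than $\tau^2n\sqrt d/4$ pairs $ij\in D_z$ have $y_iy_j\ne z_iz_j$.

The count in (a) has mean at most $n\sqrt d/4$. The count in (b) has mean at least $\tau(1-\tau)n^2\Delta\ge\tau^2n\sqrt d/2$. By Chernoff's bounds, (a) or (b) fails with probability at most

$$2^n(e/4)^{n\sqrt d}+4^ne^{-\tau^2n\sqrt d/16}.$$

So $\mathcal E$ holds w.h.p. when $d_0$ is large.

For a graph $G'$, let $y(G')$ be the lexicographically first minimizer of $s^TA_{G'}s$ on the cube. Let $\mathcal G_z$ be the set of graphs $G'$ for which $y(G')$ is close to $z$ and

$$-\sum_{i<j}z_iz_j\big((A_{G'})_{ij}-p\big)\le3n\sqrt d. \tag{12}$$

Suppose $\mathcal E$ holds and $f(z)\le\varepsilon n\sqrt d$. We claim that $G^z\in\mathcal G_z$. Inequality (12) follows from (10) and (a). If $y$ is not close to $z$, then (b) gives

$$y^TA_{G^z}y-z^TA_{G^z}z=f(y)-f(z)+4\,|\{ij\in D_z:y_iy_j\ne z_iz_j\}|>0 .$$

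So $y$ is not a minimizer for $G^z$, which proves the claim.

For every $G'\in\mathcal G_z$, inequality (12) and the identity $\Delta/(p(1-p))=\tau/\sqrt d$ yield

$$\frac{\Pr[G^z=G']}{\Pr[G=G']}=\prod_{i<j}\Big(1-\frac{\Delta z_iz_j((A_{G'})_{ij}-p)}{p(1-p)}\Big)\le e^{3\tau n}.$$

At most $2e^{\mathrm{Ent}(\tau)n}$ points are close to any given point. Hence

$$\begin{aligned}
\sum_z\Pr\big[\mathcal E\text{ and }f(z)\le\varepsilon n\sqrt d\big]
&\le e^{3\tau n}\sum_z\Pr[y(G)\text{ is close to }z]\\
&\le2e^{(3\tau+\mathrm{Ent}(\tau))n}.
\end{aligned}$$

The lemma follows from Markov's inequality. □

For bounded $d$, a simpler argument suffices.

**Lemma 4.4.** *Suppose the nodes of a graph $G$ are partitioned into $r\ge2$ classes, so that nodes in the same class have the same neighbors. Then $\operatorname{rank}(G)\le r$.*

**Proof.** Nodes in the same class are nonadjacent. So $f$ is a multilinear polynomial in the averages $\bar s_1,\dots,\bar s_r$ of $s$ over the classes, and this polynomial is nonnegative on $\{\pm1\}^r$. Apply Lemma 2.1 to it, and observe that $1\pm\bar s_j\in H_1$. □

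**Proof of Theorem 2.2(i).** Take $\kappa$ from Lemma 4.2, then $\beta$ from Lemma 4.1, and then $\varepsilon$ from Lemma 4.3 with $\eta=\beta/64$. Let $d_0\ge\kappa^{-2}$ be large enough for all three lemmas. These constants are absolute. By passing to subsequences, we may assume that one of the following cases holds for all $n$.

Suppose $d\ge d_0$. Then w.h.p. (C1)–(C3) hold with $m=\lfloor\beta n\rfloor$, $\omega=\kappa\sqrt d$ and $\Lambda=\varepsilon n\sqrt d$. Proposition 3.2 gives

$$\operatorname{rank}(G)\le n-\min\Big\{\frac{\beta}{32},\ \frac{\varepsilon}{48\kappa}\Big\}\,n+2 .$$

Suppose $pn\le2d_0$. The number of isolated nodes of $G$ has mean at least $e^{-3d_0}n$ for large $n$, and variance $O(n)$. By Chebyshev's inequality, it is w.h.p. at least half its mean. Put the isolated nodes in one class and apply Lemma 4.4.

Finally, suppose $c\le(1-p)n\le2d_0$. The number of isolated edges in the complement of $G$ has mean at least $ce^{-5d_0}n/3$ for large $n$, and variance $O(n)$. The two ends of such an edge have the same neighbors in $G$. So Chebyshev's inequality and Lemma 4.4 apply again. □

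## 5. Lower bounds and RLT

To prove $\operatorname{rank}(G)>t$, it suffices to find a linear functional $\mathcal L$ that is nonnegative on $H_t$ and has $\mathcal L(f)<0$. This is the duality between Handelman hierarchy and the Reformulation-Linearization Technique (RLT) described in [10, Section 5].

For part (ii), we take signs of Gaussian vectors that are defined only locally, an idea used by Charikar et al. [3].

**Proof of Theorem 2.2(ii).** Let $t=\lceil\gamma n\rceil$ and $\mu=2\sqrt{t\log(27n/t)}$. For a fixed unit vector $u$, Hoeffding's inequality gives $\Pr[|u^TWu|>x]\le2e^{-x^2}$. The spectral norm of a symmetric $t\times t$ matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the unit sphere. Such a net exists with at most $9^t$ points. Thus, except with probability

$$2\binom nt9^t\Big(\frac{27n}{t}\Big)^{-t}\le2\Big(\frac e3\Big)^t,$$

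every $t\times t$ principal submatrix of $I-W/\mu$ is positive semidefinite.

For each set $T$ of $t$ nodes, take the signs of a centered Gaussian vector whose covariance is the submatrix indexed by $T$. These distributions agree on the intersections of the sets. Their expectations therefore define a functional $\mathcal L$ on the polynomials of degree at most $t$. It is nonnegative on $H_t$, and $\mathcal L(1)=1$. For an edge $ij$,

$$\mathcal L(s_is_j)=-\frac2\pi\arcsin\frac{1-p}{\mu}\le-\frac{2(1-p)}{\pi\mu}.$$

W.h.p. $|E|\ge\pi pn^2/8$, and then $\mathcal L(s^TA_Gs)\le-nd/(2\mu)$. On the other hand, (10) gives $z^TA_Gz\ge-n-4n\sqrt d\ge-5n\sqrt d$ on the cube. Hence $\mathcal L(f)<0$ as soon as $\mu<\sqrt d/10$. This holds for large $n$ if $\gamma\in(0,1)$ is chosen with $400\,\gamma\log(27/\gamma)<p(1-p)$. □

Part (iii) follows from a deterministic estimate for nearly complete graphs.

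**Proposition 5.1.** *Suppose the complement of $G$ has $n_1$ isolated nodes, $n_2$ isolated edges and $n_3$ further nodes, where $n_1\ge n_3+5$. Then*

$$n-n_2-2n_3-C\ \le\ \operatorname{rank}(G)\ \le\ n-n_2 .$$

**Proof.** The upper bound follows from Lemma 4.4. For the lower bound, let $\chi\in\{0,1\}$ be the parity of $n$. On the cube we have $(\mathbf 1^Ts)^2\ge\chi$ and

$$s^TA_Gs\ge(\mathbf 1^Ts)^2-n-2M, \tag{13}$$

with equality in (13) when $s$ is constant on each component of the complement.

Define a random point $s$ as follows, where "isolated" refers to the complement.

- Give the sign $+1$ to the $n_3$ further nodes and to $\chi$ isolated nodes.
- Give the sign $-1$ to $n_3$ other isolated nodes.
- Give independent uniform signs to the remaining $r=n_1-n_3-\chi$ isolated nodes.
- Give the two ends of each isolated edge a common independent uniform sign.

The number $r$ is even and at least $4$. We have $\mathbf 1^Ts=\chi+2X$ with $X=X_1+X_2$. Here the integer $X_1$ is half the sum of the $r$ node signs, and $X_2$ is the sum of the $n_2$ edge signs. Both $X=0$ and $X=2$ have positive probability. So by (13),

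$$f(s)=(\chi+2X)^2-\chi=4X^2+4\chi X .$$

Let $w(0)=9$, $w(\pm2)=-5$, $w(\pm4)=1$, and $w=0$ elsewhere. Define $\mathcal L(g)=\mathbb E[w(X)g(s)]$.

First we show that $\mathcal L(f)<0$. By symmetry of $X$,

$$\mathcal L(f)=-160\Pr[X=2]+128\Pr[X=4].$$

So it suffices to show $\Pr[X=4]\le\Pr[X=2]$. The law of $X_2$ is a mixture of uniform laws on sets $\{-j,-j+2,\dots,j\}$. For each such law,

$$\Pr[X=2]-\Pr[X=4]=\frac{\Pr[X_1=2-j]-\Pr[X_1=4+j]}{j+1}\ge0,$$

because $|2-j|\le4+j$.

It remains to find $t$ for which $\mathcal L$ is nonnegative on $H_t$. Let $Q(\zeta)=\sum_jw(j)\zeta^{j+4}$. For $\zeta>0$ and $\xi=\zeta^2+\zeta^{-2}$,

$$\zeta^{-4}Q(\zeta)=\xi^2-5\xi+7>0 .$$

The constant and leading coefficients of $Q$ are also positive. Apply Pólya's theorem [11] to $Q$, once as a polynomial in $\zeta$ and once as a polynomial in $\zeta^2$. It gives an absolute constant $k_0$ such that both

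$$(1+\zeta)^{k_0}Q(\zeta)\quad\text{and}\quad(1+\zeta^2)^{k_0}Q(\zeta) \tag{14}$$

have nonnegative coefficients.

Put $t=r+n_2-2k_0$; we may assume $t\ge2$. A generator $g$ of $H_t$ does not involve at least $2k_0$ of the $r+n_2$ independent signs. Among these are $k_0$ node signs or $k_0$ edge signs. Condition on all signs except these $k_0$. Then $g(s)$ is a nonnegative constant, and the conditional expectation of $w(X)$ is either zero or $2^{-k_0}$ times a coefficient of a polynomial in (14). Hence $\mathcal L(g)\ge0$, and

$$\operatorname{rank}(G)>t=n-n_2-2n_3-\chi-2k_0 .\qquad\square$$

**Proof of Theorem 2.2(iii).** Put $q=1-p$. Since $\mathbb EM\le qn^2/2=o(n)$, w.h.p. $n_2$ and $n_3$ are $o(n)$. Proposition 5.1 then applies and gives $\operatorname{rank}(G)=n-o(n)$.

Let $Y$ be the number of two-edge paths in the complement of $G$. In a component with at least three nodes, every node and every edge lies on such a path. So $n_3\le3Y$ and $0\le M-n_2\le2Y$. Moreover, $\mathbb EY\le q^2n^3/2=o(qn^2)$. If $qn^2\to\infty$, then w.h.p. $M=(1+o(1))qn^2/2$ and $Y=o(M)$. Proposition 5.1 now gives $n-\operatorname{rank}(G)=(1+o(1))M$. □

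**Remark 5.2.** For a multilinear polynomial, membership in $H_t$ is not affected by working modulo the equations $s_i^2=1$ [8, Lemma 4]. Hence Theorem 2.2 also holds for the original RLT of Sherali and Adams [13], where level $t$ consists of consistent distributions on sets of $t$ nodes.

**Remark 5.3.** The constants $\gamma$ and $\delta$ given by our proofs are small, and we have not optimized them. We do not know whether $\operatorname{rank}(G(n,1/2))/n$ converges in probability. By Theorem 2.2, a limit would lie strictly between $0$ and $1$.

## References

[1] D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, in: Proceedings of FOCS 2008, pp. 793–802.

[2] Y. Bilu, N. Linial, Are stable instances easy?, Combinatorics, Probability and Computing 21 (5) (2012) 643–660.

[3] M. Charikar, K. Makarychev, Y. Makarychev, Integrality gaps for Sherali–Adams relaxations, in: Proceedings of STOC 2009, pp. 283–292.

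[4] E. de Klerk, M. Laurent, Error bounds for some semidefinite programming approaches to polynomial minimization on the hypercube, SIAM Journal on Optimization 20 (6) (2010) 3104–3120.

[5] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[6] S.B. Hopkins, T. Schramm, L. Trevisan, Subexponential LPs approximate Max-Cut, arXiv:1911.10304, 2019.

[7] M. Laurent, A comparison of the Sherali–Adams, Lovász–Schrijver and Lasserre relaxations for 0–1 programming, Mathematics of Operations Research 28 (3) (2003) 470–496.

[8] M. Laurent, Z. Sun, Handelman's hierarchy for the maximum stable set problem, Journal of Global Optimization 60 (3) (2014) 393–423. Numbering as in arXiv:1305.7319.

[9] R. O'Donnell, T. Schramm, Sherali–Adams strikes back, arXiv:1812.09967, 2018.

[10] M.-J. Park, S.-P. Hong, Rank of Handelman hierarchy for Max-Cut, Operations Research Letters 39 (2011) 323–328.

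[11] G. Pólya, Über positive Darstellung von Polynomen, Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich 73 (1928) 141–145.

[12] M. Rowland, A. Pacchiano, A. Weller, Conditions beyond treewidth for tightness of higher-order LP relaxations, in: Proceedings of AISTATS 2017, PMLR 54, pp. 10–18.

[13] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM Journal on Discrete Mathematics 3 (3) (1990) 411–430.

[14] M.J. Wainwright, M.I. Jordan, Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations, Technical Report 671, Department of Statistics, University of California, Berkeley, 2004.
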